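\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RN}{\mathcal R_{\mathrm N}}
\newcommand{\RC}{\mathcal R_{\mathrm C}}
\newcommand{\fT}{\varphi_{\mathrm T}}
\newcommand{\fDL}{\varphi_{\mathrm{DL}}}
\newcommand{\fCDL}{\varphi_{\mathrm{CDL}}}

\title{A Short Proof of Benign Landscapes for Overcomplete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
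\maketitle

\begin{abstract}
Qu, Zhai, Li, Zhang and Zhu showed that the $\ell^4$ objective for learning an
incoherent overcomplete tight frame has a benign landscape on the whole sphere.
We give a short, self-contained proof of their theorem, with the same parameter
ranges and constants and no more samples. One test vector replaces the
classification of critical points, and one scalar Bernstein estimate replaces
the separate concentration arguments for the gradient and the Hessian. The same
test vector gives their local landscape theorem for convolutional dictionaries.
We also resolve a factor of four by which their two definitions of the partition
of the sphere differ.
\end{abstract}

\section{Introduction}

Many high-dimensional signals are sparse combinations of atoms drawn from a
dictionary with more atoms than dimensions. Learning the atoms is a nonconvex
problem, yet local search often solves it. Qu, Zhai, Li, Zhang and Zhu \cite{Qu}
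explained this geometrically in two models.
\begin{itemize}
\item \textbf{Overcomplete dictionary learning (ODL).} We observe $Y=AX$, where
$A\in\R^{n\times m}$, $m>n$, and $X\in\R^{m\times p}$ is sparse. The targets are
the columns of $A$.
\item \textbf{Convolutional dictionary learning (CDL).} We observe $p$ sums of
circular convolutions $y_i=\sum_{k=1}^K a_{0k}\circledast x_{ik}$ with sparse
$x_{ik}$. The targets are the filters $a_{0k}$, up to shifts.
\end{itemize}
Their main theorem \cite[Theorem 2.3]{Qu} describes the landscape of
$-\|q^\top Y\|_4^4$ for ODL over the entire sphere. The purpose of this paper is
to simplify its proof.

\paragraph{Prior arts on $\ell^4$ landscapes.}
The original proof adapts a method of Zhang, Kuo and Wright \cite{ZKW}. At a
critical point, every correlation $\ip{a_i}{q}$ solves a perturbed cubic
equation. One locates the roots and treats separately the points with zero, one,
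or several large correlations. This is done for the population objective and
then repeated with sampling errors. The errors in the Riemannian gradient and
Hessian are bounded as two heavy-tailed processes, one vector-valued and one
matrix-valued, each with its own moment and Lipschitz estimates.

We know of no other proof of the theorem. The nearest results have different
scopes. Ge and Ma \cite{GM17} study random components on a level set. Sanjabi et
al.\ \cite{SBRL} give a short argument for noiseless tensors, but require the
coherence $\mu$ to satisfy $m\mu\le0.05$, which excludes $m>n$. Kileel, Klock and
Pereira \cite{KKP} analyze a different objective, that of the subspace power
method.

\paragraph{Contributions.} Our proof rests on the following observation.
\begin{framed}
\centering
Second-order optimality bounds $\|A^\top q\|_4^4$ from below in terms of the
largest correlation, and incoherence bounds it from above. Comparing the two
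bounds locates $q$.
\end{framed}
\begin{enumerate}
\item For ODL, we work directly with the finite-sample objective and follow only
the largest correlation. No roots are located and no large correlations are
counted. Sampling enters through one number, the norm of the error in the fourth
moment tensor. This error is multilinear, so a net of fixed mesh controls it and
no Lipschitz constants have to be computed. The only external results used are
the scalar Bernstein inequality and the covering number of the sphere.
\item For CDL, the same lemma and a second moment bound give
\cite[Theorem 3.2]{Qu}.
\end{enumerate}
Several ingredients are borrowed. The curvature direction in
Lemma~\ref{lem:key}(i), and its use in the region $\RN$, come from \cite{Qu}. The
Cauchy--Schwarz step \eqref{eq:gram} is that of Ge and Ma \cite{GM15}; see also
\cite[Section 2.1]{JMX}. Merging the first- and second-order conditions into one
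inequality valid for non-tangent vectors appears, for another objective, in
\cite[Proposition 3]{KKP}. Concentrating the moment tensor as a whole is usual in
tensor methods \cite{AGJ,SS}, and truncation is also used in \cite{Qu}. What we
add is the test vector of Lemma~\ref{lem:key}(ii) and the comparison that makes
the classification unnecessary.

\paragraph{Organization.}
Sections~\ref{sec:odl} and~\ref{sec:cdl} state the results for ODL and CDL, and
Section~\ref{sec:end} discusses their limits. The complete proof of the main
theorem is in Appendices~\ref{app:tools}--\ref{app:odl}. Appendix~\ref{app:cdl}
treats CDL and Appendix~\ref{app:four} treats the factor of four.

\section{Overcomplete Dictionary Learning}\label{sec:odl}

\subsection{Basic Assumptions}

We keep the model of \cite{Qu} and write $K=m/n>1$.

\begin{assumption}[Incoherent unit norm tight frame]\label{as:A}
The columns $a_i$ of $A$ are unit vectors and $AA^\top=KI$. The coherence is
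$\mu=\max_{i\ne j}|\ip{a_i}{a_j}|$.
\end{assumption}

\begin{assumption}[Bernoulli--Gaussian codes]\label{as:X}
The entries of $X$ are i.i.d.\ $\mathcal{BG}(\theta)$, that is, products of
independent $\mathrm{Ber}(\theta)$ and $\mathcal N(0,1)$ variables.
\end{assumption}

\paragraph{Remark 1.}
From $K-1=\sum_{j\ne1}\ip{a_1}{a_j}^2\le(m-1)\mu^2$ we get the Welch bound
$\mu^2\ge\frac{m-n}{n(m-1)}$. Since $m\ge n+1$, it implies
\begin{equation}\label{eq:welch}
\mu\ge 1/n .
\end{equation}

\subsection{Problem Formulation}

For $q\in\Sph$ let $\zeta=A^\top q$, so that $\|\zeta\|^2=K$. The objective,
normalized as in \cite[Appendix D]{Qu}, and its population counterpart are
\[
\boxed{\;\fDL(q)=-\frac{\|q^\top Y\|_4^4}{12\theta(1-\theta)p},\qquad
\fT(q)=-\frac14\|\zeta\|_4^4 .\;}
\]
Both are even, so columns are recovered up to sign. A \emph{strict saddle} is a
critical point at which the Riemannian Hessian has a negative eigenvalue.

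\subsection{Geometric Analysis of the Optimization Landscape}

Given $\xi>0$, split the sphere as in \cite[Appendix B]{Qu}:
\begin{equation}\label{eq:regions}
\RN=\{q:\|\zeta\|_4^4\le\xi\mu^{2/3}\|\zeta\|_3^2\},\qquad
\RC=\{q:\|\zeta\|_4^4\ge\xi\mu^{2/3}\|\zeta\|_3^2\}.
\end{equation}

\begin{theorem}[Global landscape for ODL; Theorem 2.3 of \cite{Qu}]\label{thm:odl}
Let Assumptions~\ref{as:A} and~\ref{as:X} hold with $\theta\in(1/m,1/3)$ and
$\mu\in(0,1/40)$, and let $\xi>2^6$. For a universal constant $C$, each of the
following holds with probability at least $1-2p^{-2}$.
\begin{enumerate}
\item (The region $\RN$.) If
\[
p\ge C\theta K^4n^6\log(\theta n/\mu)\quad\text{and}\quad
K\le3\big(1+6\mu+6\xi^{3/5}\mu^{2/5}\big)^{-1},
\]
then every $q\in\RN$ has a unit tangent vector $v$ with
\begin{equation}\label{eq:curv}
v^\top\Hess\fDL(q)\,v\le-3\|\zeta\|_4^4\|\zeta\|_\infty^2 .
\end{equation}
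\item (The region $\RC$.) If
\[
p\ge C\theta K^3\max\{\mu^{-2},Kn^2\}\,n^3\log(\theta n/\mu)\quad\text{and}\quad
K\le\xi^{3/2}/8,
\]
then every critical point $q\in\RC$ of $\fDL$ is a strict saddle or satisfies
\[
\max_i|\ip{a_i}{q}|\ge1-5\xi^{-3/2}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark 2.} Two comments compare this statement with the original.
\begin{itemize}
\item The logarithms are not needed. Our proof uses only $p\ge C\theta K^4n^6$ in
part~1 and $p\ge C\theta K^4n^5$ in part~2.
\item The proof in \cite{Qu} works with the regions \eqref{eq:regions}. The main
text of \cite{Qu} defines them through $\fT$, which replaces $\xi$ by $4\xi$ in
\eqref{eq:regions}. This shrinks $\RC$, so part~2 covers both readings. On the
enlarged $\RN$ we prove \eqref{eq:curv} whenever $\xi^{3/5}\mu^{2/5}\le1/6$,
which is automatic if $K\ge3/2$. In the remaining range we prove it with $1/10$
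in place of $3$, and show by an example that the constant $3$ can fail there
(Proposition~\ref{prop:four}).
\end{itemize}

\paragraph{Brief sketch of analysis.}
Put $t=\|\zeta\|_\infty^2$ and $\lambda=\|\zeta\|_4^4$, and let $\delta$ bound the
error in the fourth moment tensor. The curvature toward the nearest column is at
most $\lambda-3t(1-t)+4\delta$. Since $\lambda\le Kt$ and $t$ is small on $\RN$,
this gives part~1. At a critical point that is not a strict saddle we show
\[
t(3-2t)-4\delta\;\le\;\lambda\;\le\;t+K\mu,
\qquad\text{hence}\qquad 2t(1-t)\le K\mu+4\delta .
\]
On $\RC$ we have $K\mu\le t/7$, so $\delta\le\mu$ forces $t\ge9/14$. One
coordinate of the equation $\grad\fDL(q)=0$ then gives the accuracy in part~2.

\section{Convolutional Dictionary Learning}\label{sec:cdl}

\subsection{Problem Formulation}

Let $C_u$ be the circulant matrix of $u\in\R^n$, and let $m=Kn$. The CDL model
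reads $Y=A_0X$, where
\[
Y=[C_{y_1}\cdots C_{y_p}],\qquad A_0=[C_{a_{01}}\cdots C_{a_{0K}}],\qquad
X=[X_1\cdots X_p],
\]
and $X_i\in\R^{m\times n}$ stacks $C_{x_{i1}},\dots,C_{x_{iK}}$. Assume that
$A_0$ has rank $n$ and condition number $\kappa$, and that the $x_{ik}$ have
i.i.d.\ $\mathcal{BG}(\theta)$ entries. Up to a positive factor, which does not
affect the theorem below, the preconditioned objective of \cite{Qu} is
\[
\boxed{\;\fCDL(q)=-\|q^\top(YY^\top)^{-1/2}Y\|_4^4 .\;}
\]
The targets are the normalized columns of $A=(K^{-1}A_0A_0^\top)^{-1/2}A_0$. We
assume that their pairwise inner products are at most $\mu$ in absolute value.
Again $AA^\top=KI$, and we write $\zeta=A^\top q$.

\subsection{Geometric Analysis}

\begin{theorem}[Local landscape for CDL]\label{thm:cdl}
Let $K<C_0$, $\eta\in(0,2^{-6})$, $\theta\in(1/m,1/3)$ and $\mu\in(0,1/40)$.
Suppose $p\ge C\theta\mu^{-2}n^5$, where $C$ depends only on the constant $C_0$.
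With probability at least $1-n^{-1/2}$, every critical point $q$ of $\fCDL$ with
\begin{equation}\label{eq:Rcdl}
\|\zeta\|_4^4\ge C_0\eta^{-2/3}\mu^{2/3}\kappa^{4/3}\|\zeta\|_3^2
\end{equation}
is a strict saddle or satisfies
$\max_i|\ip{a_i}{q}|/\|a_i\|\ge1-5\kappa^{-2}\eta$.
\end{theorem}

\paragraph{Remark 3.}
This contains \cite[Theorem 3.2]{Qu}, which has a smaller region and a larger
sample size. We do not revisit the initialization result of that paper.

\section{Conclusion \& Future Work}\label{sec:end}

Both landscape theorems follow from two inequalities between $\|A^\top q\|_4^4$
and the largest correlation. We close with two questions.

\paragraph{Larger overcompleteness.}
The restriction $K<3$ enters only through the bound $\lambda\le Kt$ on $\RN$.
That bound is an equality when all nonzero correlations have the same magnitude.
Can this behavior be excluded at the second-order critical points of a random
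frame, strongly enough to allow larger $K$?

\paragraph{Fewer samples.}
Our deterministic argument needs only a bound on the error in the fourth moment
tensor. It therefore applies unchanged to any other symmetric estimator of that
tensor. How far can an estimator designed for heavy tails reduce $p$?

\appendix

\section{Notations and Basic Tools}\label{app:tools}

With $P=I-qq^\top$, the Riemannian derivatives at $q\in\Sph$ are
\[
\grad f=P\nabla f,\qquad \Hess f=P\big(\nabla^2f-\ip{q}{\nabla f}I\big)P .
\]
They depend only on the restriction of $f$ to the sphere. For a $4$-linear form
$\Delta$, let $\|\Delta\|$ be the maximum of $|\Delta(u_1,u_2,u_3,u_4)|$ over unit
vectors. We always write
\[
\lambda=\|\zeta\|_4^4,\qquad s=\|\zeta\|_3^3 .
\]

\paragraph{Bernstein's inequality \cite[Chapter 2]{BLM}.}
If $U_1,\dots,U_p$ are i.i.d.\ with $|U_k|\le R$ and $\E U_k^2\le\sigma^2$, their
average differs from $\E U_1$ by more than $\tau$ with probability at most
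$2\exp(-p\tau^2/(2\sigma^2+2R\tau))$.

\paragraph{Nets \cite[Section 4.2]{Ver}.}
The sphere has a $1/8$-net $\mathcal M$ with at most $17^n$ points. Moving the
four arguments of $\Delta$ into $\mathcal M$ one at a time changes its value by at
most $4\|\Delta\|/8$. Hence
\begin{equation}\label{eq:net}
\|\Delta\|\le2\max_{u_1,\dots,u_4\in\mathcal M}|\Delta(u_1,u_2,u_3,u_4)| .
\end{equation}

\section{Analysis of the Optimization Landscape}\label{app:land}

This appendix is deterministic. Let $\Delta$ be any symmetric $4$-linear form, and
consider
\begin{equation}\label{eq:phi}
\varphi(q)=\fT(q)-\tfrac14\Delta(q,q,q,q),\qquad\|\Delta\|\le\delta .
\end{equation}
Fix $q\in\Sph$. Set $M=\sum_i\zeta_i^2a_ia_i^\top+\Delta(q,q,\cdot,\cdot)$ and
$\ell=q^\top Mq$. Then $\nabla\varphi=-Mq$ and $\nabla^2\varphi=-3M$, so
\begin{equation}\label{eq:der}
\grad\varphi(q)=\ell q-Mq,\qquad \Hess\varphi(q)=P(\ell I-3M)P,\qquad
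|\ell-\lambda|\le\delta .
\end{equation}

\subsection{Basic Inequalities}

\begin{lemma}\label{lem:key}
Let $a$ be a unit vector with $\sum_i\zeta_i^2a_ia_i^\top\succeq h\,aa^\top$. Put
$z=\ip aq$ and $t=z^2$.
\begin{enumerate}
\item[(i)] If $t<1$, then $v=Pa/\|Pa\|$ satisfies
$v^\top\Hess\varphi(q)v\le\lambda-3h(1-t)+4\delta$.
\item[(ii)] If $q$ is critical and is not a strict saddle, then
$h(3-2t)\le\lambda+4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M\succeq h\,aa^\top-\delta I$. Since $\ip av^2=1-t$, part (i) follows from
\eqref{eq:der}.

In (ii), $Mq=\ell q$ and $3M\preceq\ell I$ on $q^\perp$. Together these say that
$3M\preceq\ell(I+2qq^\top)$. Test this on
\[
u=3a-2zq,\qquad\text{for which}\quad
\ip au=3-2t,\quad\ip qu=z,\quad\|u\|^2=9-8t .
\]
The result is
\[
h(3-2t)^2-\delta(9-8t)\;\le\;u^\top Mu\;\le\;\ell(3-2t).
\]
Divide by $3-2t$, and use $9-8t\le3(3-2t)$ and $\ell\le\lambda+\delta$.
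\end{proof}

For the rest of this appendix, $A$ satisfies Assumption~\ref{as:A}. Choose
$a=\pm a_j$ with $z=\ip aq=\|\zeta\|_\infty$. Lemma~\ref{lem:key} then applies with
$h=t=\|\zeta\|_\infty^2$. From $\|\zeta\|^2=K$ and Cauchy--Schwarz,
\begin{equation}\label{eq:norms}
1/n\le t\le1,\qquad t^2\le\lambda\le Kt,\qquad\lambda\le zs,\qquad s^2\le K\lambda .
\end{equation}

\begin{lemma}\label{lem:upper}
Every $q\in\Sph$ satisfies $\lambda\le t+K\mu$.
\end{lemma}

\begin{proof}
Separating diagonal from off-diagonal terms gives
\begin{equation}\label{eq:gram}
\lambda^2=\Big\langle q,\sum_i\zeta_i^3a_i\Big\rangle^2
\le\Big\|\sum_i\zeta_i^3a_i\Big\|^2\le t\lambda+\mu s^2 .
\end{equation}
Now use $s^2\le K\lambda$.
\end{proof}

\subsection{Critical Points in $\RC$}

\begin{proposition}\label{prop:C}
Let $\eps=\xi^{-3/2}$ and suppose $8K\eps\le1$. If $\RC$ is nonempty, then
$K\mu\le1/7$. If also $\delta\le\mu$, then every critical point $q\in\RC$ of
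$\varphi$ is a strict saddle or has $z\ge1-5\eps$.
\end{proposition}

\begin{proof}
The condition $q\in\RC$ reads $\mu s\le\eps\lambda^{3/2}$. As $\lambda\le zs$, it
implies $\mu\le\eps\sqrt{t\lambda}$. By Lemma~\ref{lem:upper},
$8K\mu\le\sqrt{t\lambda}\le t+K\mu$. Therefore
\begin{equation}\label{eq:onC}
K\mu\le t/7,\qquad\lambda\le8/7,\qquad
\max\{\mu,\mu s\}\le(8/7)^{3/2}\eps\le\tfrac54\eps .
\end{equation}
This proves the first claim.

Now let $q$ be critical and not a strict saddle. Lemma~\ref{lem:key}(ii) gives
\begin{equation}\label{eq:main}
2t(1-t)\le\lambda-t+4\delta .
\end{equation}
The right side is at most $K\mu+4\mu\le5t/7$. Thus $t\ge9/14$, and $z>4/5$.

Taking the inner product of $\ell q=Mq$ with $a$ gives
$\ell z\le z^3+\mu s+\delta$, so $z(\lambda-t)\le\mu s+2\delta$. Multiply
\eqref{eq:main} by $z$ and use \eqref{eq:onC}:
\[
2z^3(1+z)(1-z)\le\mu s+6\delta\le9\eps .
\]
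Since $z>4/5$, we have $2z^3(1+z)>9/5$. Hence $1-z\le5\eps$.
\end{proof}

\subsection{Negative Curvature in $\RN$}

\begin{proposition}\label{prop:N}
Let $\xi>2^6$ and $\rho=\xi^{3/5}\mu^{2/5}$. Suppose $K(1+6\rho)\le3$ and
$\delta\le n^{-3/2}$. Then every $q\in\RN$ has a unit tangent vector $v$ with
$v^\top\Hess\varphi(q)v\le-3\lambda t$.
\end{proposition}

\begin{proof}
Put $g=(3-K)/6$. The hypotheses and \eqref{eq:welch} give
\begin{equation}\label{eq:g}
12n^{-2/5}\le\rho\le K\rho\le g\le1/3 .
\end{equation}
As $t\ge1/n$, it follows that $4\delta\le gt/3$. Whenever $t<1$,
Lemma~\ref{lem:key}(i) and $\lambda\le Kt$ therefore yield
\begin{equation}\label{eq:N}
v^\top\Hess\varphi(q)v+3\lambda t\le t\big(3t+3\lambda-\tfrac{17}3g\big).
\end{equation}
On $\RN$ we have $\lambda^3\le\rho^5s^2\le\rho^5K\lambda$, so
$\lambda^2\le K\rho^5\le g^4$. Thus $t\le\sqrt\lambda\le g\le1/3$ and
$3t+3\lambda\le4g$. The right side of \eqref{eq:N} is negative.
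\end{proof}

\section{Overcomplete Dictionary Learning}\label{app:odl}

\subsection{Expectation}

Let $\gamma=3\theta(1-\theta)\ge\theta$, let $x_1,\dots,x_p$ be the columns of $X$,
and define
\begin{equation}\label{eq:T}
\widehat T(u_1,\dots,u_4)=\frac1{\gamma p}\sum_{k=1}^p\prod_{j=1}^4\ip{u_j}{Ax_k},
\qquad\Delta=\widehat T-\E\widehat T .
\end{equation}
Then $\fDL(q)=-\frac14\widehat T(q,q,q,q)$. Let $x$ be one column, with Bernoulli
factors $b_1,\dots,b_m$. Given these factors, $\ip q{Ax}$ is a centered Gaussian
with variance $W=\sum_ib_i\zeta_i^2$. So for $q\in\Sph$,
\begin{equation}\label{eq:mean}
\E\ip q{Ax}^4=3\E W^2=\gamma\lambda+3\theta^2K^2 .
\end{equation}
On the sphere, $\fDL$ therefore has the form \eqref{eq:phi} up to an additive
constant.

\subsection{Measure Concentration}

\begin{proposition}\label{prop:conc}
Let Assumptions~\ref{as:A} and~\ref{as:X} hold with $\theta\in(1/m,1/3)$ and
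$K\le n$, and let $n^{-3/2}\le\delta\le n^{-1}$. If
$p\ge C\theta K^4n^3\delta^{-2}$, then $\|\Delta\|\le\delta$ with probability at
least $1-2p^{-2}$. Here $C$ is universal.
\end{proposition}

\begin{proof}
Put $V=\theta K^2m^2\ge1$ and $r=p\delta^2/(nV)$. The hypotheses give
$C\le r\le p\le rn^{10}$, and so
\begin{equation}\label{eq:logp}
\log p\le11\sqrt n\log r .
\end{equation}
Fix unit vectors $u_1,\dots,u_4$ and let $Z=\gamma^{-1}\prod_j\ip{u_j}{Ax}$.

\emph{Variance.} Let $N=\sum_ib_i$. For any unit $q$ we have $W\le K$ and $W\le N$.
By symmetry $\E[b_iN^2]=\E N^3/m$. Also
$\E N^3\le\theta m+3(\theta m)^2+(\theta m)^3\le5(\theta m)^3$. Hence
\[
\E\ip q{Ax}^8=105\,\E W^4\le105K\,\E[WN^2]=\frac{105K^2}m\,\E N^3\le525\,\theta^2V .
\]
H\"older's inequality gives $\E Z^2\le525V$.

\emph{Truncation.} We have
$\E e^{\|x\|^2/4}=(1+(\sqrt2-1)\theta)^m\le e^{\theta m/2}$. Since $\theta m>1$,
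Markov's inequality gives
\begin{equation}\label{eq:tail}
\mathbb P(\|x\|^2>L\theta m)\le e^{1/2-L/4}\qquad(L\ge2).
\end{equation}
So the event $G=\{\|x\|^2\le16\theta m\log p\}$ fails with probability at most
$p^{-3}$. Let $U=Z\mathbf 1_G$. Using $|Z|\le K^2\|x\|^4/\theta$ for the first
bound and Cauchy--Schwarz for the second,
\[
|U|\le256V\log^2p,\qquad
|\E Z-\E U|\le\sqrt{525Vp^{-3}}\le\delta\sqrt{525/r}\le\delta/4 .
\]

\emph{Union bound.} Apply Bernstein's inequality with $\tau=\delta/4$ to the $p$
copies of $U$, for each $(u_1,\dots,u_4)\in\mathcal M^4$. By \eqref{eq:logp} and
$\delta\le1/n$, the total failure probability is at most
\[
2\cdot17^{4n}\exp\Big(\frac{-c\,nr}{1+\delta\log^2p}\Big)
\le2\cdot17^{4n}\exp\Big(\frac{-c\,nr}{122\log^2r}\Big)\le r^{-22n}\le p^{-2},
\]
where $c>0$ is universal and $C$ is large enough. With probability at least
$1-p^{-2}$, all $p$ columns satisfy $G$. On both events
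$|\Delta|\le\delta/2$ on $\mathcal M^4$, and \eqref{eq:net} finishes the proof.
\end{proof}

\subsection{Main Geometric Result}

\begin{proof}[Proof of Theorem~\ref{thm:odl}]
In part~1 we have $K\mu\le3/40$. In part~2 we may assume that $\RC$ is nonempty,
and Proposition~\ref{prop:C} gives $K\mu\le1/7$. In both cases $K\le n$ by
\eqref{eq:welch}, and $\log(\theta n/\mu)\ge\log(1/(K\mu))\ge1$.

In part~1, therefore, $p\ge C\theta K^4n^6$. Apply Propositions~\ref{prop:conc}
and~\ref{prop:N} with $\delta=n^{-3/2}$. In part~2, $p\ge C\theta K^4n^5$. Apply
Propositions~\ref{prop:conc} and~\ref{prop:C} with $\delta=1/n\le\mu$.
\end{proof}

\section{Convolutional Dictionary Learning}\label{app:cdl}

\begin{proof}[Proof of Theorem~\ref{thm:cdl}]
Put $\delta=\mu n^{-1/4}$ and $\eps=\kappa^{-2}\eta$.

\emph{Reduction to \eqref{eq:phi}.} Define $\widehat T$ as in \eqref{eq:T}, now
averaging over all $np$ columns of $X$. Let $T=\E\widehat T$ and
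$S=(\theta Knp)^{-1}AXX^\top A^\top$, so that $\E S=I$. The matrices $YY^\top$ and
$A_0A_0^\top$ are circulant and hence commute. When $S$ is invertible, it follows
that $(YY^\top)^{-1/2}Y$ is a positive multiple of $S^{-1/2}AX$. By
\eqref{eq:mean}, up to a positive factor and an additive constant, $\fCDL$ has the
form \eqref{eq:phi} with
\[
\Delta(u_1,\dots,u_4)=\widehat T(S^{-1/2}u_1,\dots,S^{-1/2}u_4)-T(u_1,\dots,u_4).
\]

The $p$ blocks $X_i$ are independent, and each column $x$ has i.i.d.\
$\mathcal{BG}(\theta)$ entries. Use independence across blocks, convexity within a
block, and the moment bounds that follow from \eqref{eq:tail}. In Frobenius norm,
\[
\E\|\widehat T-T\|_F^2+\E\|S-I\|_F^2
\le\frac{\E\|Ax\|^8+\E\|Ax\|^4}{\theta^2p}
\le\frac{C_1\theta n^4}p\le\frac{C_1}C\,\delta^2n^{-1/2},
\]
where $C_1$ depends only on $C_0$. With probability at least $1-n^{-1/2}$, both
norms are thus at most $\delta\sqrt{C_1/C}$. H\"older's inequality and
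\eqref{eq:mean} give $\|T\|\le2K^2$. For $C$ large, $S$ is invertible and
multilinearity yields
\[
\|\Delta\|\le\|S^{-1/2}\|^4\|\widehat T-T\|_F
+2K^2\big((1+\|S^{-1/2}-I\|)^4-1\big)\le\delta .
\]

\emph{Geometry.} Condition \eqref{eq:Rcdl} and $K<C_0$ imply
$K^{3/2}\mu s\le\eps\lambda^{3/2}$. As $s\ge\lambda^{3/4}$ and
$\lambda\ge K^2/m\ge1/n$, we get $\mu\le\eps\lambda^{3/4}$ and
$\delta\le\eps\lambda$. Let $h=\max_i\|a_i\|^2\zeta_i^2$. Let $a$ be a column that
attains the maximum, normalized and signed so that $z=\ip aq\ge0$. Since
$\|a_i\|^2\le K$ and $s^2\le K\lambda$, the expansion \eqref{eq:gram} becomes
\[
\lambda^2\le h\lambda+K\mu s^2\le h\lambda+\eps\lambda^2 .
\]
So $h\ge(1-\eps)\lambda$. If $q$ is critical and not a strict saddle,
Lemma~\ref{lem:key}(ii) gives $(1-\eps)(3-2z^2)\le1+4\eps$. Hence
$1-z\le1-z^2\le3\eps$.
\end{proof}

\section{The Two Normalizations of the Partition}\label{app:four}

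Let $\RN'=\{q:\lambda\le4\xi\mu^{2/3}\|\zeta\|_3^2\}$ be the region in the main
text of \cite{Qu}. We keep the notation $t,\rho,g,v$ of Proposition~\ref{prop:N}.

\begin{proposition}\label{prop:four}
Under the hypotheses of Theorem~\ref{thm:odl}(1), the following hold on all of
$\RN'$ with probability at least $1-2p^{-2}$.
\begin{enumerate}
\item[(a)] If $\rho\le1/6$, in particular if $K\ge3/2$, then \eqref{eq:curv} holds.
\item[(b)] If $\rho>1/6$, then \eqref{eq:curv} holds with $1/10$ in place of $3$.
\end{enumerate}
Statement (b) would be false with the constant $3$.
\end{proposition}

\begin{proof}
Work on the event $\|\Delta\|\le\delta=n^{-3/2}$. On $\RN'$, the bound
$s^2\le K\lambda$ gives $\lambda^2\le64K\rho^5$.

(a) If $K\ge3/2$, then $g\le1/4$ and $\lambda^2\le64g^5/K^4\le(4g/3)^4$. If
$K<3/2$, then $g>1/4$ and $\lambda^2\le96/6^5=3^{-4}$. In both cases
$t\le\sqrt\lambda\le\min\{1/3,4g/3\}$. So $3t+3\lambda\le16g/3$, and \eqref{eq:N}
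applies.

(b) Here $K<3/2$. By \eqref{eq:g}, $\lambda^2\le64/3^5$, so $\lambda\le0.52$ and
$t\le0.72$. We claim that $\lambda-3t(1-t)\le-t/9$. For $t\le0.4$ this follows from
$\lambda\le3t/2$. For $0.4\le t\le0.72$ it follows from $3t(1-t)\ge0.6$. Next,
\eqref{eq:g} forces $\sqrt n\ge36^{5/4}>80$, so $4\delta\le t/20$.
Lemma~\ref{lem:key}(i) bounds the curvature by $-t/9+t/20\le-\lambda t/10$.

\emph{Counterexample.} Let $n$ be large and even, and let $A$ be the regular simplex
frame. Thus $m=n+1$, $A^\top A=KI-\frac1n\mathbf 1\mathbf 1^\top$ and $\mu=1/n$.
Take $\theta=1/4$ and $\xi=0.16\,n^{2/3}$. Then $\rho^5=0.16^3<3^{-5}$, so the
conditions on $\theta,\mu,\xi,K$ hold for large $n$.

Every $\zeta\perp\mathbf 1$ with $\|\zeta\|^2=K$ equals $A^\top q$ for a unit $q$.
Take $\zeta_1=\sqrt{0.6}$ and $\zeta_i=-\zeta_1/n+(-1)^i\beta$ for $i\ge2$, where
$\beta=O(n^{-1/2})$ is fixed by the norm. As $n\to\infty$, we have
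$\lambda\to0.36$ and $\lambda/\|\zeta\|_3^2\to0.6<0.64=4\xi\mu^{2/3}$. So
$q\in\RN'$.

Since $\|\sum_{i\ge2}\zeta_i^2a_ia_i^\top\|=O(1/n)$, the least eigenvalue of
$\Hess\fT(q)$ tends to $0.36-3(0.6)(0.4)=-0.36$. The right side of \eqref{eq:curv}
tends to $-0.648$. Fix a large $n$ and let $p\to\infty$. By the law of large
numbers, with probability tending to one no unit vector satisfies \eqref{eq:curv}
at $q$.
\end{proof}

\end{document}
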